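# A three-agent rank test for Stein's paradox in Gaussian team estimation and filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum team mean-squared error (MTMSE) estimates are optimal on average over a Gaussian prior. We ask whether their limit under a diffuse prior can be improved, for every value of the unknown parameter, by agents with the same decentralized information. We consider linear Gaussian models with known covariances, nonsingular local noise and a positive definite weight matrix, in which each agent has an unbiased estimate of its own target. We show that such an improvement exists if and only if some set of at most three agents passes an explicit rank test on the subspace that they all observe. We also identify the agents whose estimates are the same in every minimax strategy, and we extend the test to finite-horizon filtering with delayed sharing. For self-localization on an undirected graph with unit noise and identity weights, improvement is possible exactly when the graph has a triangle. If every edge lies in a triangle, a convex program gives the best minimax-compatible saving under a standard normal prior to within a logarithmic factor.

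## I. Introduction

Afshari and Mahajan [1] study teams, such as vehicle platoons, whose members estimate a state from different data and are charged one coupled quadratic error. They derive the optimal estimates under a Gaussian prior. Often no prior is available for part of the state, for instance the initial positions. The usual remedy is to let the prior variance tend to infinity. We call the result the *diffuse MTMSE strategy*.

A small example shows that this strategy can be wasteful. Three agents have unknown positions $\theta_i$ and independent measurements $Y_i\sim\mathcal N(\theta_i,1)$. The team pays $\sum_i(\hat z_i-\theta_i)^2$. However the measurements are shared, the diffuse MTMSE estimate is $\hat z_i=Y_i$, with error $3$. If all three agents are linked, they can use the James–Stein estimate [5]

$$\hat z_i=(1-|Y|^{-2})Y_i .$$

Its error is below $3$ for every $\theta$ and equals $2$ at $\theta=0$.

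Now remove one link. The middle agent still sees all the data. Nevertheless, our results show that no strategy lowers the error at one $\theta$ without raising it at another. The same holds on a hypercube of any dimension, where each agent sees as many measurements as we please.

This leads to the question of the paper: *for which information structures and weight matrices can a team uniformly beat the diffuse MTMSE strategy?* Sec. II answers it for estimation and Sec. III for filtering. Sec. IV treats graphs and the size of the improvement, and Sec. V gives examples.

### A. Literature overview

Linear strategies are optimal in static Gaussian quadratic teams [2]. Weighted team filtering over graphs is solved in [1], and for partially nested systems in [3]. These results are Bayesian and do not compare errors parameter by parameter.

For one decision maker, the usual estimate of a normal mean is admissible exactly in dimensions one and two [4], [5]. Brown [7] related this threshold to the recurrence of diffusions. Blockwise shrinkage is studied in [11], shrinkage in centralized filters in [12], and the centralized diffuse filter in [13].

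The closest result we know is Brown's ancillarity paradox [10], in which scalar estimates that are admissible one at a time can be improved on average. There, each estimate is based on an observation of the whole mean vector. We know of no earlier criterion for agents that observe different, overlapping subspaces.

Several of our tools are classical. The differential inequality for the bias follows [6], [4], and the shape of the correction in Theorem 1 follows [4]. Sec. IV uses the restricted Bayes criterion of [14], superharmonic shrinkage [8], and the combination of subproblems by convexity [9].

### B. Contributions of the paper

The diffuse gains satisfy the matrix equations of [1] with an added Lagrange multiplier for each agent. We show that these multipliers, projected on commonly observed subspaces, decide admissibility among all measurable decentralized strategies. The main step is a Liouville-type lemma for sums of functions that depend on different subspaces.

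For late-time filtering in observable systems with invertible dynamics and a strongly connected graph, the test reduces to the rank of one matrix formed from the filter gains.

For self-localization with identity weights, we bound the achievable saving. With $n$ agents it has order $n$ on complete graphs, $n/\ln n$ on friendship graphs, and $\sqrt n$ on book graphs.

### C. Notation

$|\cdot|$ is the Euclidean norm, $Df$ is the Jacobian of $f$, and $\operatorname{rows}(\cdot)$ stacks matrices vertically. $S[I,K]$ is the submatrix of $S$ with rows $I$ and columns $K$, and $S_{\bullet i}$ is its $i$-th column. A function is *$U$-invariant* if it is unchanged by translations by vectors in $U$.

## II. Team estimation with an unknown mean

### A. Model and problem formulation

The agents are indexed by $N=\{1,\dots,n\}$. The state and the information of agent $i$ are

$$x=G\theta+w,\qquad y_i=H_i\theta+v_i,$$

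where $\theta\in\mathbb R^p$ is fixed and unknown. The vector $(w,v_1,\dots,v_n)$ is zero-mean Gaussian with a known law. Write $\Sigma_{ij}=\operatorname{cov}(v_i,v_j)$ and $\Theta_i=\operatorname{cov}(w,v_i)$. The joint covariance may be singular, so agents may share measurements.

Agent $i$ reports $\hat z_i=g_i(y_i)\in\mathbb R^{d_i}$, where $g_i$ is Borel measurable. With $L=\operatorname{rows}(L_i)$ and $S=[S_{ij}]$, the error of the strategy $g=(g_1,\dots,g_n)$ is

$$J(\theta,g)=\mathbb E_\theta\big[(\hat z-Lx)^\top S(\hat z-Lx)\big].$$

Let $V_i=\operatorname{range}(H_i^\top)$ be the subspace observed by agent $i$. We assume the following.

- **(A1)** $S$ is symmetric and positive definite.
- **(A2)** Each $\Sigma_{ii}$ is positive definite.
- **(A3)** The rows of $L_iG$ lie in $V_i$ for each $i$.

If (A3) fails, every strategy has unbounded error, because some agent's target can drift while the law of its data stays fixed.

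A strategy is *minimax* if it minimizes $\sup_\theta J(\theta,g)$. It is *inadmissible* if another strategy has no larger error at every $\theta$ and smaller error at some $\theta$. Otherwise it is *admissible*.

**Lemma 1.** *Assume (A1)–(A3). As $c\to\infty$, the gains of the MTMSE strategy for the prior $\theta\sim\mathcal N(0,cI)$ converge. The limit $\hat z_i=F_iy_i$ satisfies, for some $B_i\in\mathbb R^{p\times d_i}$,*

$$\sum_{j\in N}S_{ij}\big(F_j\Sigma_{ji}-L_j\Theta_i\big)=(H_iB_i)^\top,\qquad F_iH_i=L_iG,\qquad i\in N. \tag{1}$$

*These equations determine $F_i$ and $H_iB_i$ uniquely.*

The proof is in Appendix A. We denote this diffuse MTMSE strategy by $g^\circ$. Its error vector $e$ has components $e_i=F_iv_i-L_iw$, so its error $J^\circ$ does not depend on $\theta$. The first equation of (1) says that

$$\operatorname{cov}\big(v_i,(Se)_i\big)=H_iB_i. \tag{2}$$

**Problem 1.** Decide whether $g^\circ$ is admissible, and find the agents that can take part in an improvement.

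### B. Main result for Problem 1

For a nonempty $K\subseteq N$, let $V_K=\bigcap_{i\in K}V_i$, and let $\Pi_K$ be the orthogonal projection onto $V_K$. Place the matrices $B_i$, $i\in K$, side by side to form $B_K$, and define

$$\rho(K)=\operatorname{rank}(\Pi_KB_K). \tag{3}$$

This does not depend on the choice of $B_i$ in (1), since $\Pi_K$ annihilates $\ker H_i$ for $i\in K$. We call $K$ a *Stein coalition* if $\rho(K)\ge3$.

**Theorem 1.** *Under (A1)–(A3), the following hold.*

1. *The strategy $g^\circ$ is minimax.*
2. *For every Stein coalition $K$, there is a strategy $g$ in which exactly the members of $K$ depart from $g^\circ$, and $J(\theta,g)<J^\circ$ for all $\theta$.*
3. *If agent $j$ belongs to no Stein coalition, then $g_j(y_j)=F_jy_j$ almost everywhere in every minimax strategy.*

*Consequently, $g^\circ$ is inadmissible if and only if there is a Stein coalition with at most three members. Otherwise it is the unique minimax strategy, up to null sets.*

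The proof is in Appendix B.

**Remark 1.** The test requires solving the linear system (1) and computing $O(n^3)$ ranks. The improving strategy is explicit; see (8).

**Remark 2.** The members of a Stein coalition need a commonly observed subspace, but they need not share any measurement. Conversely, a large commonly observed subspace does not suffice. Sec. V-B illustrates both points.

## III. Team filtering with an unknown initial state

### A. Model and problem formulation

We take the model of [1] with an unknown initial state $x(1)=\theta\in\mathbb R^p$:

$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t).$$

All noises are independent, zero-mean and Gaussian, and $R_i=\operatorname{var}(v_i(t))>0$. Let $C=\operatorname{rows}(C_i)$ and $R=\operatorname{diag}(R_i)$.

The $n\ge2$ agents relay measurements over a directed graph with positive integer delays. Let $\ell_{ji}$ be the least total delay from $j$ to $i$. The information $I_i(t)$ of agent $i$ lists the measurements $y_j(s)$ with $1\le s\le t-\ell_{ji}$. The subspace $V_{i,t}$ that it observes is spanned by the rows of the corresponding matrices $C_jA^{s-1}$. The agent estimates $L_ix(t)$, and the error at each time is weighted by $S>0$.

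**Problem 2.** Let $\mathcal T$ be a finite set of times $t$ at which the rows of $L_iA^{t-1}$ lie in $V_{i,t}$ for all $i$. Decide whether the diffuse MTMSE filter is admissible for the total error over $\mathcal T$.

### B. Main result for Problem 2

Let $B_{i,t}$ be the multiplier in (1) at time $t$. Define Stein coalitions of pairs $(i,t)$ by (3), using $V_{i,t}$ and $B_{i,t}$.

The test simplifies at late times. Suppose the graph is strongly connected, and put $\tau=\max_{i,j}\ell_{ji}$ and $s=t-\tau+1$. Every agent knows $y(1{:}s-1)$ at time $t$. As in [1], the rest of $I_i(t)$ can be written as

$$I_i^{\rm loc}(t)=C_i^{\rm loc}x(s)+\text{noise from times }s,\dots,t .$$

**Theorem 2.** *In the model of Sec. III-A, the following hold.*

1. *The diffuse MTMSE filter is inadmissible in Problem 2 if and only if at most three pairs $(i,t)\in N\times\mathcal T$ form a Stein coalition.*
2. *Suppose also that the graph is strongly connected, $(A,C)$ is observable, $A$ is invertible, and $t\ge\tau+p$. Let $\hat x(s)$ be the best linear unbiased predictor of $x(s)$ from $y(1{:}s-1)$. The diffuse filter has the form*

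$$\hat z_i(t)=\Lambda_i\hat x(s)+F_i^{\rm loc}I_i^{\rm loc}(t),\qquad \Lambda_i=L_iA^{\tau-1}-F_i^{\rm loc}C_i^{\rm loc}. \tag{4}$$

*It is inadmissible for the error at time $t$ if and only if $\Lambda=\operatorname{rows}(\Lambda_i)$ has rank at least three.*

The proof is in Appendix C.

**Remark 3.** In the setting of part 2, improvement is possible exactly when the team as a whole uses three or more dimensions of the common estimate.

## IV. Self-localization over a graph

### A. Model and admissibility

Let $\mathcal G$ be an undirected graph on $N$, and let $N_i$ consist of $i$ and its neighbors. The measurements $Y_j\sim\mathcal N(\theta_j,1)$ are independent. Agent $i$ sees $(Y_j)_{j\in N_i}$ and estimates $\theta_i$.

The estimates $\hat z_i=Y_i$ satisfy (1) with $B_i=S_{\bullet i}$. Hence

$$\rho(K)=\operatorname{rank}S[N_K,K],\qquad N_K=\bigcap_{i\in K}N_i .$$

**Corollary 1.** *In this model, the following hold.*

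1. *For diagonal $S>0$, the strategy $g^\circ$ is admissible if and only if $\mathcal G$ has no triangle. An agent in no triangle reports $Y_i$ in every minimax strategy.*
2. *The strategy $g^\circ$ is admissible for every $S>0$ if and only if $\mathcal G$ contains neither a triangle nor $K_{3,3}$ as a subgraph.*

*Proof.* A triangle is a Stein coalition for every $S>0$, because principal minors of $S$ are positive. For diagonal $S$, the rank $\rho(K)$ is the size of $K\cap N_K$. If this is at least three, any $j\in K$ forms a triangle with two other elements of $K\cap N_K$. This proves part 1.

For general $S$, let $K=\{i,j,k\}$ be a Stein coalition, so that $N_K$ has at least three elements. If $N_K\cap K=\emptyset$, then $\mathcal G$ contains $K_{3,3}$. Otherwise, say $i\in N_K$. Then $i$, $j$ and any element of $N_K\setminus\{i,j\}$ form a triangle.

Conversely, suppose $\{i_1,i_2,i_3\}$ and $\{j_1,j_2,j_3\}$ are the sides of a $K_{3,3}$. Define $S$ by $u^\top Su=|u|^2+\sum_{k=1}^3(u_{i_k}-u_{j_k})^2$. Its submatrix between the two sides is $-I$, so each side is a Stein coalition. ∎

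Thus penalties on spacing errors can create a Stein effect that the uncoupled problem lacks.

### B. The size of the improvement

Let $S=I$, so that $J^\circ=n$. Suppose the team regards $\mathcal N(0,I)$ as a plausible prior but refuses to do worse than $g^\circ$ at any $\theta$. Its best saving is

$$\Delta(\mathcal G)=\sup\Big\{n-\mathbb E_{\theta\sim\mathcal N(0,I)}J(\theta,g)\;:\;J(\theta,g)\le n\text{ for all }\theta\Big\}.$$

Let $n_\triangle$ be the number of agents that lie in a triangle, and define

$$\Psi(\mathcal G)=\inf\Big\{\sum_i\lambda_i\;:\;\lambda_i>0,\ \ \lambda_i\lambda_j\ge1\text{ for every edge }ij\Big\}.$$

This is a convex program. A *book graph* consists of triangles that share one edge. A *friendship graph* consists of triangles that share only one vertex.

**Theorem 3.** *In the model of Sec. IV-A with $S=I$, the following hold.*

1. *$\frac16\sqrt{n_\triangle}\le\Delta(\mathcal G)\le\frac12n_\triangle$.*
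2. *$\Delta(\mathcal G)\le\frac52\Psi(\mathcal G)$. If every edge lies in a triangle, then also*
$$\Delta(\mathcal G)\ge\frac{\Psi(\mathcal G)}{6(2+\ln n)}.$$
3. *As $n\to\infty$, $\Delta(\mathcal G)$ has order $n$ for complete graphs, $n/\ln n$ for friendship graphs, and $\sqrt n$ for book graphs. Hence both orders in part 1 are attained, and the logarithm in part 2 is necessary.*

The proof is in Appendix D.

## V. Some illustrative examples

### A. A platoon

Consider $n\ge3$ vehicles on a line, with unit delay in each direction between adjacent vehicles. Their offsets $\theta_i$ from a nominal formation are constant, and $y_i(t)=\theta_i+v_i(t)$ with unit noise variance. Take $L=I$ and any $S>0$, such as the spacing cost of [1].

The sample mean of each vehicle's own measurements satisfies (1), with $B_{i,t}=S_{\bullet i}/t$. The subspace $V_{i,t}$ is spanned by the coordinates $j$ with $|i-j|<t$.

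A pair $(i,1)$ observes one dimension, so it lies in no Stein coalition. At time $2$, any three vehicles have at most one coordinate in common. At time $3$, any three consecutive vehicles form a Stein coalition. Thus, for every $n\ge3$ and $S>0$, the filter is admissible over $\{1,\dots,T\}$ if and only if $T\le2$.

### B. Relative and absolute sensing in a formation

Consider $n\ge3$ agents that do not communicate and whose sensor noises are all independent, with positive variances. Agent $i$ measures and estimates its own position $\theta_i$, and $S>0$ is arbitrary.

Suppose agent $i$ also measures every difference $\theta_j-\theta_i$. Then $H_i$ is invertible, and $g^\circ$ reports the direct measurement of $\theta_i$. By (2), each $B_i$ is a multiple of the all-ones vector. So $g^\circ$ is admissible, although every agent observes all of $\mathbb R^n$.

Suppose instead that agent $i$ measures every $\theta_j$ directly. The strategy $g^\circ$ is unchanged, but $B_i$ is now a positive multiple of the $i$-th unit vector. So $g^\circ$ is inadmissible, however noisy the extra sensors are.

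## VI. Discussion and conclusion

In [1], common information organizes the computation of the optimal estimates. Here commonly observed subspaces decide whether the diffuse estimates can be improved. The multipliers of the whole team may span a space of any dimension, yet no improvement exists unless three of their columns remain independent on a subspace that all their owners observe.

The improvement concerns the team error, and an individual agent's error may increase. Our filtering results are for finite horizons. Theorem 3 is limited to identity weights, and it does not determine the saving to within a logarithm when some edges lie in no triangle.

## Appendix A. Proof of Lemma 1

For linear gains $F'=(F_i')$, let $e_i'=F_i'v_i-L_iw$, and define

$$q(F')=\mathbb E[e'^\top Se'],\qquad \pi(F')=\big\|S^{1/2}\operatorname{rows}(F_i'H_i-L_iG)\big\|_{\rm Frob}^2 .$$

The quadratic part of $q$ is at least $\lambda_{\min}(S)\sum_i\operatorname{tr}(F_i'\Sigma_{ii}F_i'^\top)$, so $q$ is strictly convex and coercive. By (A3), the affine set $\{\pi=0\}$ is nonempty. Hence $q$ has a unique minimizer $F$ on it. Equations (1) are the Lagrange conditions for this minimization, and they are necessary and sufficient.

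Under the prior $\mathcal N(0,cI)$, all variables are zero-mean and jointly Gaussian, so the optimal strategy is linear ([2]; [1, Theorem 1]). Its gains $F^c$ minimize $q+c\pi$. Therefore $q(F^c)+c\pi(F^c)\le q(F)$. It follows that $F^c$ is bounded and that every limit point as $c\to\infty$ equals $F$. ∎

## Appendix B. Proof of Theorem 1

### A. Preliminary results

**Lemma 2.** *Suppose the strategy $g_i(y_i)=F_iy_i+f_i(y_i)$ has finite error at every $\theta$. Then $b_i(\theta)=\mathbb E_\theta f_i$ and $\mathbb E_\theta|f_i|^2$ are smooth and $V_i^\perp$-invariant, and*

$$J(\theta,g)-J^\circ=2\operatorname{div}\Big(\sum_iB_ib_i\Big)(\theta)+\mathbb E_\theta[f^\top Sf]. \tag{5}$$

*Proof.* By (A1), $f_i$ is square integrable at every $\theta$. The laws of $y_i$ form an exponential family that depends on $\theta$ only through $H_i\theta$. This gives smoothness and invariance, and it permits differentiation under the integral:

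$$Db_i=\mathbb E_\theta[f_iv_i^\top]\Sigma_{ii}^{-1}H_i .$$

By (2) and joint normality, $\mathbb E[(Se)_i\mid v_i]=B_i^\top H_i^\top\Sigma_{ii}^{-1}v_i$. Hence $\mathbb E_\theta[f_i^\top(Se)_i]=\operatorname{tr}(B_iDb_i)$. Expanding $(e+f)^\top S(e+f)$ gives (5). ∎

For $r>1$, let $\chi_r(u)$ equal $1$ for $|u|\le r$, equal $2-\ln|u|/\ln r$ for $r\le|u|\le r^2$, and vanish elsewhere. In two dimensions, $\int|\nabla\chi_r|^2=2\pi/\ln r$. In one dimension this integral also tends to zero as $r\to\infty$.

**Lemma 3.** *Let $E$ be a finite-dimensional Euclidean space. For $i\in N$, let $V_i\subseteq E$ be a subspace and $B_i:\mathbb R^{d_i}\to E$ a linear map, and define $\rho$ by (3). Let $b_i:E\to\mathbb R^{d_i}$ be continuous and $V_i^\perp$-invariant. Suppose that, for some $\sigma>0$,*

$$2\operatorname{div}\Big(\sum_iB_ib_i\Big)+\sigma\sum_i|b_i|^2\le0 \tag{6}$$

*in the sense of distributions. If $\rho(K)\le2$ for every $K$ containing $j$, then $b_j=0$.*

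*Proof.* Write $B=B_N$ and $b=(b_i)_{i\in N}$. We use induction on $\dim E$. In dimension zero, (6) gives $b=0$.

*Step 1: regularization.* Test (6) against $\psi^2$, where $\psi$ is Lipschitz with compact support. This gives $\sigma\int\psi^2|b|^2\le4\int\psi\, b^\top B^\top\nabla\psi$. By the Cauchy–Schwarz inequality,

$$\int\psi^2|b|^2\le\frac{16}{\sigma^2}\int|B^\top\nabla\psi|^2. \tag{7}$$

Translating a fixed $\psi$ shows that the $L^2$ norms of $b$ on unit balls are uniformly bounded.

Convolution with a compactly supported probability measure preserves the invariances. By Jensen's inequality, it also preserves (6). It suffices to prove the claim for every mollification of $b$. We may therefore assume that $b$ is smooth and that $b$, $Db$ and $D^2b$ are bounded.

*Step 2: the case $V_j\ne E$.* Let $\mu_r$ be the uniform probability measure on the ball of radius $r$ in $V_j^\perp$. By the Arzelà–Ascoli theorem, $b*\mu_r$ converges locally in $C^1$, along some sequence $r\to\infty$, to a function $\bar b$. This function satisfies (6) and the same invariances. Moreover, $\bar b_j=b_j$.

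The total variation distance between $\mu_r$ and its translate by a fixed vector of $V_j^\perp$ tends to zero. Since $b$ is bounded, $\bar b$ is $V_j^\perp$-invariant. Thus $\bar b_i$ is invariant under $V_i^\perp+V_j^\perp=(V_i\cap V_j)^\perp$.

Derivatives of $\bar b$ along $V_j^\perp$ vanish. So the restriction of $\bar b$ to $V_j$ satisfies the hypotheses on the space $V_j$, with subspaces $V_i\cap V_j$ and maps $\Pi_{\{j\}}B_i$. For $K\ni j$, these replacements change neither $V_K$ nor $\rho(K)$. By induction, $b_j$ vanishes on $V_j$, and hence on $E$.

*Step 3: the case $V_j=E$.* Now $\rho(K)\le\rho(K\cup\{j\})\le2$ for every $K$. Step 2 therefore applies to each agent $i$ with $V_i\neq E$ and gives $b_i=0$. Delete these agents.

The remaining agents all observe $E$, so their joint matrix $B$ has a range $W$ of dimension at most two. In (7) take $\psi(u,u')=\chi_r(u)\zeta(u')$, where $u\in W$, $u'\in W^\perp$, and $\zeta$ is any smooth function with compact support. Then $B^\top\nabla\psi=\zeta B^\top\nabla\chi_r$, so the right side of (7) tends to zero as $r\to\infty$. Hence $b=0$. ∎

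### B. Proof of Theorem 1

Let $\sigma=\lambda_{\min}(S)$ and $B=B_N$.

*Part 1.* Suppose $J(\theta,g)\le J^\circ-c$ for all $\theta$, with $c>0$. Lemma 2 gives $2\operatorname{div}(Bb)+\sigma|b|^2\le-c$. Testing against $\psi^2$ and completing the square,

$$c\int\psi^2\le\int\big(4\psi\, b^\top B^\top\nabla\psi-\sigma\psi^2|b|^2\big)\le\frac4\sigma\int|B^\top\nabla\psi|^2 .$$

Replacing a nonzero $\psi$ by $\psi(\cdot/r)$ and letting $r\to\infty$ gives a contradiction.

*Part 2.* Since $\rho(K)\ge3$, there is a $3\times p$ matrix $Z$ with rows in $V_K$ such that $ZB_K$ has rank three. For a generic $M=\operatorname{rows}(M_i)_{i\in K}$ with $M_i\in\mathbb R^{d_i\times3}$, the matrix $ZB_KM$ is invertible and every $M_i$ is nonzero. After replacing $Z$ by $(ZB_KM)^{-1}Z$, we have

$$\sum_{i\in K}ZB_iM_i=I_3 .$$

For each $i\in K$, choose $T_i$ with $T_iH_i=Z$. Then $T_iy_i=\mu+\xi_i$, where $\mu=Z\theta$ and $\xi_i=T_iv_i$.

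For $a\ge1$ and $u\in\mathbb R^3$, put $\kappa(u)=(a^2+|u|^2)^{1/2}$ and $h(u)=u/\kappa(u)^2$. Let the members of $K$ use

$$g_i(y_i)=F_iy_i-\varepsilon M_ih(T_iy_i), \tag{8}$$

and let the other agents follow $g^\circ$. Each correction is nonzero almost surely, because $T_i$ has rank three and $M_i\ne0$.

Below, $c$ denotes constants that do not depend on $a$, $\varepsilon$ or $\theta$. Direct calculation gives

$$|h|\le\kappa^{-1},\qquad \operatorname{tr}Dh\ge\kappa^{-2},\qquad \|D^2h\|\le c\,\kappa^{-3}.$$

Since $\kappa$ is $1$-Lipschitz and $\kappa\geq a\ge1$, we have $\kappa(\mu)\le(1+|\xi_i|)\,\kappa(\mu+s\xi_i)$ for $0\le s\le1$. All moments of $\xi_i$ are finite, so

$$\mathbb E|h(\mu+\xi_i)|^2\le\frac{c}{\kappa(\mu)^2},\qquad 
\mathbb E\|Dh(\mu+\xi_i)-Dh(\mu)\|\le\frac{c}{a\,\kappa(\mu)^2}.$$

Therefore

$$\operatorname{div}(Bb)=-\varepsilon\sum_{i\in K}\operatorname{tr}\big(ZB_iM_i\,\mathbb E\,Dh(\mu+\xi_i)\big)\le\frac{-\varepsilon+c\varepsilon/a}{\kappa(\mu)^2}.$$

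By (5),

$$J(\theta,g)-J^\circ\le\frac{-2\varepsilon+c\varepsilon/a+c\varepsilon^2}{a^2+|Z\theta|^2}.$$

For large $a$ and small $\varepsilon>0$, this is negative for all $\theta$.

*Part 3.* If $g$ is minimax, then $J(\theta,g)\le J^\circ$ for all $\theta$. By (5),

$$2\operatorname{div}(Bb)+\sigma\sum_i\mathbb E_\theta|f_i|^2\le0 .$$

Append to $b_i$ the continuous coordinate $(\mathbb E_\theta|f_i|^2-|b_i|^2)^{1/2}$, and append a zero column to $B_i$. This leaves $\rho$ unchanged and turns the last inequality into (6). Lemma 3 gives $\mathbb E_\theta|f_j|^2=0$.

*The final assertion.* If there is no Stein coalition, parts 1 and 3 show that $g^\circ$ is the unique minimax strategy, so it is admissible. If $K$ is a Stein coalition, part 2 shows that $g^\circ$ is inadmissible.

In the latter case, choose three independent columns of $\Pi_KB_K$, and let $K'\subseteq K$ be the set of agents that own them. Since $\Pi_K=\Pi_K\Pi_{K'}$, we have $\rho(K')\ge3$, and $K'$ has at most three members. ∎

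## Appendix C. Proof of Theorem 2

For part 1, regard each pair $(i,t)$ as an agent. Stack the states over $\mathcal T$ and use the weight $I\otimes S$. Assumption (A2) holds because $I_i(t)$ lists each measurement once and $R_j>0$. Equations (1) separate over time, and Theorem 1 applies.

For part 2, consider the prior $x(1)\sim\mathcal N(0,cI)$. By [1, Theorem 2], the optimal filter has the form (4), with the Kalman predictor in place of $\hat x(s)$. Since $s-1\ge p$ and $(A,C)$ is observable, the data $y(1{:}s-1)$ observe all of $\mathbb R^p$. Apply Lemma 1 to the team, and also to a single agent predicting $x(s)$ from these data. Letting $c\to\infty$ gives (4).

It follows that

$$e=\Lambda\big(\hat x(s)-x(s)\big)+\text{noise independent of }y(1{:}s-1).$$

Let $\hat\theta$ be the generalized least squares estimate of $\theta$ from $y(1{:}s-1)$. It is a linear unbiased function of every agent's information. Hence (2) gives $B_{i,t}=\operatorname{cov}(\hat\theta,(Se)_i)$, and so

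$$B_N=\operatorname{cov}\big(\hat\theta,\hat x(s)-x(s)\big)\Lambda^\top S .$$

If $\theta$ were known, the Kalman predictor of $x(s)$ would be $m+\Phi\theta$, with $m$ linear in the data. The matrix $\Phi$ is a product of factors $A(I+P(k)C^\top R^{-1}C)^{-1}$, where $P(k)\ge0$ are the prediction covariances. Thus $\Phi$ is invertible.

The residual $x(s)-m-\Phi\theta$ is independent of the data. The Gauss–Markov theorem therefore gives $\hat x(s)=m+\Phi\hat\theta$, and

$$B_N=\operatorname{var}(\hat\theta)\,\Phi^\top\Lambda^\top S .$$

All factors other than $\Lambda^\top$ are invertible. Since every $V_{i,t}$ equals $\mathbb R^p$, a Stein coalition exists at time $t$ exactly when $\operatorname{rank}\Lambda\ge3$. ∎

## Appendix D. Proof of Theorem 3

### A. A preliminary result

**Lemma 4.** *Take a finite list of triangles $T$ of $\mathcal G$, with repetitions allowed. Give each $i\in T$ a weight $\omega_{T,i}>0$, such that $\sum_{T\ni i}\omega_{T,i}\le1$ for every $i$. Label the weights of each triangle $\omega_1,\omega_2,\omega_3$, with $\omega_3\le\omega_2$. Then*

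$$\Delta(\mathcal G)\ge\sum_T\frac{\sqrt{2\omega_1\omega_2}}{4+\ln(\omega_2/\omega_3)}.$$

*Proof.* Fix $T$. Let $p_s$ be the density of $\mathcal N(0,2I+2s\operatorname{diag}(\omega))$ on $\mathbb R^3$, and let $u_T=\int_0^\infty p_s\,ds$. The heat equation gives $\sum_k\omega_k\partial_k^2u_T=-p_0$. Also $u_T\le(4\pi)^{-3/2}\beta$, where

$$\beta=\int_0^\infty\prod_{k=1}^3(1+\omega_ks)^{-1/2}ds\le\frac{2+\ln(\omega_2/\omega_3)+2}{\sqrt{\omega_1\omega_2}} .$$

To obtain this bound, split the integral at $1/\omega_2$ and $1/\omega_3$. On the three pieces, bound the first one, two and three factors respectively by $(\omega_ks)^{-1/2}$, and the remaining factors by $1$.

Let $h_{T,i}=2\partial_i\ln u_T$, so that $2\partial_ih_{T,i}+h_{T,i}^2=4\partial_i^2u_T/u_T$. The function $u_T$ is a mixture of Gaussians with variances at least $2$. Hence $h_{T,i}$ and its derivatives grow at most polynomially.

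Let agent $i$ report $Y_i+f_i$, where $f_i=\sum_{T\ni i}\omega_{T,i}h_{T,i}(Y_T)$. This uses only measurements from $N_i$. Gaussian integration by parts and the convexity of the square give

$$J(\theta,g)-n=\mathbb E_\theta\sum_i(2\partial_if_i+f_i^2)\le-4\sum_T\mathbb E_\theta\frac{p_0(Y_T)}{u_T(Y_T)}\le0 .$$

Under the prior, $Y_T$ has density $p_0$, and $\int p_0^2=(8\pi)^{-3/2}$. So each triangle saves at least $\sqrt2/\beta$. ∎

### B. Lower bounds

For part 1, let each of the $n_\triangle$ agents choose a triangle containing it. Give that agent weight $1/2$, and give the other two vertices weight $1/(2n_\triangle)$ each. Lemma 4 yields $\Delta\ge\sqrt{2n_\triangle}/8\ge\sqrt{n_\triangle}/6$.

For part 2, discard isolated vertices, which do not affect $\Psi$. In the variables $\ln\lambda_i$, the program has linear constraints and attains its minimum. The optimality conditions give multipliers $\alpha_{ij}\ge0$ on the edges such that

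$$\lambda_i=\sum_{j\sim i}\alpha_{ij},\qquad \lambda_i\lambda_j=1\ \text{ whenever }\alpha_{ij}>0 .$$

In particular, the multipliers sum to $\Psi/2$.

For each edge with $\alpha_{ij}>0$, choose a triangle containing it. Give $i$, $j$ and the third vertex the weights

$$\omega_1=\frac{\alpha_{ij}}{2\lambda_i},\qquad\omega_2=\frac{\alpha_{ij}}{2\lambda_j},\qquad\omega_3=\frac{\omega_2}{n^2}.$$

Each agent receives at most $1/2$ as an endpoint and at most $1/4$ as a third vertex. Since $\sqrt{\omega_1\omega_2}=\alpha_{ij}/2$, Lemma 4 gives

$$\Delta\ge\frac{\sqrt2\,\Psi}{8(2+\ln n)}\ge\frac{\Psi}{6(2+\ln n)}.$$

### C. Upper bounds

Fix a minimax strategy, and let $\gamma_i(\theta)=1-\mathbb E_\theta(\hat z_i-\theta_i)^2$. This function depends only on the coordinates in $N_i$. We have $\gamma_i\le1$ and $\sum_i\gamma_i\ge0$, so each $\gamma_i$ is bounded.

The posterior variance of $\theta_i$ given all the data is $1/2$. Hence the prior mean of $\gamma_i$ is at most $1/2$. By Corollary 1, $\gamma_i=0$ for agents in no triangle. This completes part 1.

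As in Lemma 2, $\gamma_i\le-2\partial_ib_i-b_i^2$. Fix all coordinates except $\theta_i$, integrate by parts and complete the square. This gives

$$\int\gamma_i\psi^2\,d\theta_i\le4\int(\psi')^2\,d\theta_i \tag{9}$$

for smooth $\psi$ with compact support. Since $\gamma_i$ is bounded, (9) extends to all $\psi\in H^1(\mathbb R)$.

Let $\lambda$ be feasible for $\Psi$. The set $U=\{i:\lambda_i<1\}$ contains no edge. For $i\in U$, let $\bar\gamma_i(s)$ be the mean of $\gamma_i$ when $\theta_i=s$ and the other coordinates are independent standard normals.

Take $U_0\subseteq U$, and let $\partial U_0$ be its set of neighbors. Set $\theta_i=s$ on $U_0$. Draw the other coordinates independently, from $\mathcal N(0,1)$ on $\partial U_0$ and from $\mathcal N(0,c)$ elsewhere. By (9), each agent in the last group has mean $\gamma_i$ at most $1/c$. Averaging $\sum_i\gamma_i\ge0$ and letting $c\to\infty$ gives

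$$-\sum_{i\in U_0}\bar\gamma_i(s)\le\#\partial U_0. \tag{10}$$

Let $\phi$ be the standard normal density. For $i\in U$, put $a_i(s)=e^{-\lambda_i|s|}-\phi(s)$, which is nonnegative because $\phi(s)\le e^{-|s|}$. Apply (10) to $U_0=\{i\in U:a_i(s)>r\}$ and integrate over $r>0$:

$$-\sum_{i\in U}a_i(s)\bar\gamma_i(s)\le\sum_{j\notin U}\ \max_{i\in U,\ i\sim j}a_i(s)\le\sum_{j\notin U}e^{-|s|/\lambda_j}.$$

Here an empty maximum is zero, and the last step uses $\lambda_i\lambda_j\ge1$.

By (9), $\int\bar\gamma_i(s)e^{-\lambda_i|s|}ds\le2\lambda_i$. Integrating the previous display over $s$ therefore gives

$$\sum_{i\in U}\int\bar\gamma_i\phi\le2\sum_{i\in U}\lambda_i+2\sum_{j\notin U}\lambda_j .$$

Each $j\notin U$ saves at most $1/2\le\lambda_j/2$. Hence $\Delta\le\frac52\sum_i\lambda_i$, which completes part 2.

### D. The three families

*Complete graphs.* The James–Stein estimate has error $n-(n-2)^2\mathbb E_\theta|Y|^{-2}$ [5]. Under the prior, $Y\sim\mathcal N(0,2I)$, so it saves $(n-2)/2$. Part 1 gives the upper bound $n/2$.

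*Book graphs.* Take $\lambda_i=\sqrt n$ on the shared edge and $\lambda_i=1/\sqrt n$ elsewhere. Then $\Psi\le3\sqrt n$, and parts 1 and 2 give the order $\sqrt n$.

*Friendship graphs.* Let $n=2m+1$ with $m\ge2$. The $m$ outer edges are disjoint, so $\Psi\ge2m$. Part 2 gives a lower bound of order $n/\ln n$.

For the upper bound, give every outer pair the same coordinates $s\in\mathbb R^2$, and let the center's coordinate be standard normal. Let $\Gamma(s)$ be the mean of $\sum_i\gamma_i$ taken over the outer agents only. Then $-1\le\Gamma\le2m$.

Each outer agent sees only its own pair and the center. So the outer agents together save $\int\Gamma\phi_2$, where $\phi_2$ is the standard normal density on $\mathbb R^2$. For the same reason, (9) gives

$$\int\Gamma\chi_r^2\le4m\int|\nabla\chi_r|^2=\frac{8\pi m}{\ln r}.$$

It follows that

$$\int\Gamma\phi_2\le\int\Gamma\chi_r^2+\int\chi_r^2+2m\int(\phi_2-\chi_r^2)^+\le\frac{8\pi m}{\ln r}+\pi r^4+2me^{-r^2/2}.$$

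With $r=m^{1/5}$ this is $O(m/\ln m)$. The center saves at most $1/2$, which completes part 3. ∎
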